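\documentclass[10pt,oneside]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title[Voter bloc criteria and asymptotic proportionality]{Voter bloc criteria allow asymptotic proportionality for solid coalitions but not for cohesive groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Graham-Squire, Jones, and McCune proposed three criteria which limit the influence of truncated ballots in multiwinner ranked-choice elections. They could not find a proportional method satisfying one of them, independence of winning voter blocs. We construct a deterministic polynomial-time method, using a fixed order of the candidates, which satisfies all three criteria and is proportional for solid coalitions up to $O(\sqrt{k}\log k)$ of the $k$ seats, for any numbers of voters and candidates. The method has the further property that ballots ranking neither of two candidates never decide between them. When there are sufficiently many candidates, every deterministic method with this further property errs by $\Omega(\sqrt{k})$ seats. For cohesive groups, as in proportional justified representation, the answer is different: with sufficiently many candidates, independence of winning voter blocs alone forces every deterministic method to err by $\Omega(k)$ seats.
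\end{abstract}

\maketitle

\section{Introduction}

This article asks how much proportional representation must be given up if partial ballots are not allowed to settle contests between candidates they omit. Suppose that $A$ narrowly defeats $B$ for the last seat on a council. If a few voters who ranked only a third candidate had stayed home, could $B$ have won in place of $A$? Under the single transferable vote (STV) and the expanding approvals rule \cite{AL20} this can happen, and Graham-Squire, Jones, and McCune \cite{GJM} found many examples in Scottish local elections. They formulated three criteria which forbid such behavior: \emph{independence of losing voter blocs} (ILVB), \emph{independence of winning voter blocs} (IWVB), and a weakening of the latter called IWVB$^*$.

Positional scoring rules satisfy all three criteria, since a candidate's score comes only from the ballots on which the candidate appears. Proportional methods seem to need more information. They compute a quota from the whole electorate, and they discount a ballot according to which of its candidates have been elected with the help of other ballots. The authors of \cite{GJM} report finding no proportional ranked-choice method which satisfies IWVB. They conjecture that Dummett's proportionality for solid coalitions (PSC) \cite{D84} is compatible with neither ILVB nor IWVB, and they ask about other proportionality axioms. Aziz, Lederer, Peters, Peters, and Ritossa \cite{ALPPR} refuted the ILVB part of the conjecture with their Solid Coalition Refinement rule. Their theorem does not address IWVB, and we know of no earlier method which satisfies IWVB and comes within $o(k)$ seats of PSC, where $k$ is the number of seats.

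We show that asymptotic proportionality needs no such extra information. Our \emph{pooled proxy method} assigns each candidate a priority computed only from the ballots which rank that candidate, and elects the $k$ candidates with the best priorities. It satisfies ILVB, IWVB, and IWVB$^*$. A solid coalition with a fraction $p$ of the voters elects either all of its candidates or at least $pk-O(\sqrt{k}\log k)$ of them (Theorem \ref{upper}). The error does not depend on the number of voters, the number of candidates, or the way in which coalitions overlap.

We also prove two lower bounds, each for deterministic methods and sufficiently many candidates. The first concerns a pairwise strengthening of IWVB which our method satisfies: ballots ranking neither $A$ nor $B$ cannot decide between $A$ and $B$. Under this criterion the error for solid coalitions is at least $(\sqrt{k}-3)/12$, so our method is optimal up to a logarithmic factor (Theorem \ref{lowerPSC}). The second concerns \emph{cohesive groups}, whose members rank common candidates but need not rank them at the top. These are the groups protected by justified representation (JR) \cite{ABCEFW} and proportional justified representation (PJR) \cite{SF17}. For $k\ge 64$, IWVB alone forces an error of at least $(k-13)/39$ seats for PJR, and at least $(\sqrt k-2)/6$ seats for JR (Theorem \ref{lowerPJR}). Thus under IWVB the error in a group's \emph{share} of the seats can tend to zero for solid coalitions, but not for cohesive groups. These results concern large committees and give no information about wards with three or four seats.

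Several ingredients come from earlier work. Replacing a quota by a running clock is an idea of Phragm\'en; see \cite{J16}. Halpern, Liu, Micha, Ng, and Suksompong \cite{HLMNS} used integral flows to compress complete rankings while preserving solid coalitions, and Lemma \ref{rounding} combines their argument with the dyadic halving familiar from discrepancy theory. Our pairwise criterion formalizes the motivation given in \cite{GJM}, and Pereira \cite[Section 2.5]{P23} states a similar principle for approval ballots. The first lower bound uses a sunflower in the sense of \cite{ER60}. The second uses Ramsey's theorem to make the names of candidates useless, as in lower bounds for distributed algorithms \cite{NS95} and for low-sensitivity algorithms \cite{YZ21}.

Section \ref{prelim} defines the criteria, our measure of error, and the pooled proxy method. Section \ref{worst_case} analyzes the method, Section \ref{proportionality} proves the lower bounds, and Section \ref{conclusion} lists remaining questions.

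\section{Preliminaries}\label{prelim}

Fix a set of $m$ candidates and a number of seats $k$ with $1\le k<m$. A \emph{ballot} is a strict ranking of a nonempty set of candidates. A \emph{profile} $P$ is a finite multiset of ballots, and $V$ denotes its size. A \emph{voting method} assigns to every profile a single committee $W(P,k)$ of $k$ \emph{winners}. Thus all methods are deterministic, and tie-breaking is part of the method. A nonempty set $S$ is a \emph{top set} of a ballot if the first $|S|$ entries of the ballot are the members of $S$, in any order. Voters whose ballots have top set $S$ form a \emph{solid coalition} for $S$. Logarithms have base 2.

\subsection{Voter Bloc Criteria}

We begin with the three criteria of \cite{GJM}.

\begin{definition}
Let $P'$ denote a profile obtained by deleting some ballots from $P$.
\begin{itemize}
\item A method satisfies \textbf{ILVB} if $W(P',k)=W(P,k)$ whenever the deleted ballots rank no member of $W(P,k)$.
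\item A method satisfies \textbf{IWVB} if $W(P,k)\setminus T\subseteq W(P',k)$ whenever $T\subseteq W(P,k)$, $|T|<k$, and the deleted ballots rank only members of $T$.
\item A method satisfies \textbf{IWVB}$^*$ if, under the same hypotheses on $T$ and the deleted ballots, $T\subseteq W(P',k)$ implies $W(P',k)=W(P,k)$.
\end{itemize}
\end{definition}

The next criterion says directly that voters who omit both $A$ and $B$ do not decide between them.

\begin{definition}
A method satisfies \textbf{independence of indifferent voter blocs} (IIVB) if the following holds for all candidates $A$ and $B$. Suppose that the ballots which rank at least one of $A$ and $B$ are the same, with multiplicity, in two profiles $P$ and $P'$. If $A$ wins and $B$ loses in $P$, then it is not the case that $B$ wins and $A$ loses in $P'$.
\end{definition}

The two profiles in this definition may have different numbers of voters.

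\begin{prop}\label{implications}
IIVB implies IWVB, and IWVB implies IWVB$^*$.
\end{prop}

\begin{proof}
Suppose that deleting ballots which rank only members of $T\subseteq W(P,k)$ unseats a winner $A\notin T$. Some former loser $B$ then gains a seat. No deleted ballot ranks $A$ or $B$, so IIVB fails. For the second claim, a committee of size $k$ containing both $W(P,k)\setminus T$ and $T$ equals $W(P,k)$.
\end{proof}

\subsection{Approximate Proportionality}

The proportional share of a group of $v$ voters is $kv/V$ seats. We measure how far below this share a method may fall.

\begin{definition}
Let $\delta\ge0$. Each condition below is required for every nonempty profile and every nonempty set $S$ of candidates.
\begin{itemize}
\item \textbf{PSC within $\delta$ seats}: if $v$ ballots have top set $S$, then at least $\min\{|S|,\,kv/V-\delta\}$ members of $S$ win.
\item \textbf{PJR within $\delta$ seats}: if each of $v$ ballots ranks every member of $S$, then at least $\min\{|S|,\,kv/V-\delta\}$ winners appear on one or more of these ballots.
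\item \textbf{JR within $\delta$ seats}: the previous condition holds whenever $|S|=1$.
\end{itemize}
\end{definition}

Ordinary PSC, with the Hare or the Droop quota, implies PSC within one seat. Likewise, PJR \cite{SF17} and JR \cite{ABCEFW} imply the corresponding conditions with $\delta=1$ when voters are taken to approve the candidates they rank. The rank-based axioms of Brill and Peters \cite{BP23} impose such requirements at every rank cutoff. As long as unranked candidates do not count as representatives, our lower bounds for PJR and JR therefore apply to their rank-based versions as well.

\subsection{The Pooled Proxy Method}

The method gathers ballots into large pools and replaces each pool by a sequence of artificial ballots, called \emph{proxies}. The proxies come from the following lemma, a sequential version of \cite[Theorem 2]{HLMNS}.

\begin{lem}\label{rounding}
Let $G$ be a multiset of $g\ge1$ complete rankings of a set $U$, and let $g_S$ be the number of them with top set $S$. For every $r\ge1$ there is a sequence of $r$ complete rankings of $U$ such that, for all $S$ and all $i\le r$, at least
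\[
i\,\frac{g_S}{g}-\log(i+1)
\]
of the first $i$ rankings have top set $S$. It can be computed in time polynomial in $g$, $|U|$, and $r$.
\end{lem}

\begin{proof}
View a ranking as the directed path from $\emptyset$ to $U$ through its top sets, and let the network be the union of the paths of $G$. We use the integrality theorem for flows \cite{AMO}: a nonnegative flow of integer value can be replaced, in polynomial time, by an integral flow of the same value in which the amount on each arc is rounded up or down. By splitting each vertex into an arc, we may require that the amount through each vertex is also rounded up or down.

Let $2^u$ be the least power of two with $2^u\ge r$. Call an integral flow of value $2^a$ \emph{good} if it sends at least $\lfloor 2^a g_S/g\rfloor$ through every $S$. Sending $2^u/g$ along the path of each member of $G$ and rounding gives a good flow of value $2^u$.

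Let $\phi$ be a good flow of value $2^a$ with $a\ge1$. Round $\phi/2$ to an integral flow $\phi_1$, and put $\phi_2=\phi-\phi_1$. Both are nonnegative integral flows of value $2^{a-1}$. Each sends at least
\[
\left\lfloor \tfrac12\lfloor 2^a g_S/g\rfloor\right\rfloor=\lfloor 2^{a-1}g_S/g\rfloor
\]
through $S$, so both are good.

Repeated splitting gives a binary tree of good flows. Its $2^u$ leaves are integral flows of value one, that is, rankings. Output the first $r$ leaves from left to right. The first $i$ leaves divide into complete subtrees, one for each digit 1 in the binary expansion of $i$, and there are at most $\log(i+1)$ such digits. A subtree with $2^a$ leaves contains more than $2^ag_S/g-1$ rankings with top set $S$. Summing over these subtrees proves the bound.
\end{proof}

Fix a deterministic algorithm for Lemma \ref{rounding} whose only input is $(U,G,r)$. Also fix an order of the candidates. Order the nonempty sets of candidates so that larger sets come first, with sets of equal size in lexicographic order.

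In the \emph{draft} of a list of ballots, each ballot in turn takes its highest-ranked candidate who has not yet been taken. A ballot whose candidates have all been taken does nothing.

\medskip
\noindent\textbf{Pooled Proxy Method.}
\begin{enumerate}
\item \emph{Pools.} There is a round for every integer $j$, positive or not. At the start of each round every ballot is available. Examine the sets $U$ in the fixed order, and let $G$ consist of the available ballots with top set $U$. If
\[
2^j|G|\ge\sqrt{k},
\]
then $(U,G)$ is a \emph{pool} of round $j$, and its ballots are unavailable for the rest of the round.

\item \emph{Proxies.} For a pool $(U,G)$ of round $j$, cut each ballot of $G$ off after $U$ and apply Lemma \ref{rounding} with $r=\lceil 2^j|G|\rceil$. The $i$th ranking produced is a proxy with \emph{time}
\[
2^j+\frac{i-1}{|G|}\in[2^j,2^{j+1}).
\]
Its \emph{stamp} is the pair consisting of its time and $U$. Stamps are compared first by time and then by the order of sets.

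\item \emph{Drafts.} For each candidate $A$ separately, run the draft of the proxies which rank $A$, listed in order of their stamps. Let $\sigma(A)$ be the stamp of the proxy which takes $A$, with $\sigma(A)=\infty$ if there is none.

\item \emph{Winners.} Elect the $k$ candidates with the earliest values of $\sigma$, breaking ties by the order of the candidates.
\end{enumerate}

Rounds with $2^jV<\sqrt k$ have no pools, each round has finitely many proxies, and distinct proxies have distinct stamps. Hence the drafts are well defined. Note that the number $V$ is never used.

\begin{example}
Let $k=4$ and consider the profile in Table \ref{ex_table}.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
8&3&1&4\\
\hline\hline
$A$&$A$&$B$&$E$\\
$B$&$B$&$A$&$F$\\
$C$& &$D$&
\end{tabular}
\medskip
\caption{A profile illustrating the pooled proxy method.}
\label{ex_table}
\end{table}

The first pool appears in round $-2$, where eight ballots are needed. It has the set $\{A,B,C\}$ and issues two proxies $A>B>C$, at times $1/4$ and $3/8$. In round $-1$ four ballots suffice, and there are pools with the sets $\{A,B,C\}$, $\{A,B\}$, and $\{E,F\}$. The second of these contains the ballot $B>A>D$, cut off before $D$. In their own drafts, $A$, $B$, $C$, $E$, and $F$ are taken at times $1/4$, $3/8$, $1/2$, $1/2$, and $3/4$. No proxy ranks $D$ before time 2. The winning committee is $\{A,B,C,E\}$.
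\end{example}

\section{Worst Case Analysis}\label{worst_case}

This section proves our main result.

\begin{thm}\label{upper}
For all $m>k\ge1$, the pooled proxy method satisfies ILVB, IWVB, IWVB$^*$, and IIVB, and it satisfies PSC within
\[
\delta_k=5\sqrt{k}+\tfrac52\sqrt{k}\,\log(k+1)
\]
seats. Its winners can be computed in time polynomial in $m$ and $V$.
\end{thm}

We first verify the independence criteria. The reason for examining large sets first is that a candidate in a set $U$ appears on every ballot which can affect whether $U$ receives a pool.

\begin{prop}\label{local}
(IIVB, IWVB, and IWVB$^*$) For fixed $k$, the stamp $\sigma(A)$ depends only on the ballots which rank $A$. Consequently the method satisfies IIVB, IWVB, and IWVB$^*$.
\end{prop}

\begin{proof}
Fix a round and a set $U$ containing $A$. Every ballot with top set $U$ ranks $A$. Such a ballot is unavailable when $U$ is examined exactly when one of its longer top sets is the set of a pool in this round, and these longer top sets also contain $A$. By induction along the order of sets, the ballots which rank $A$ determine all pools whose sets contain $A$. These pools determine the proxies which rank $A$ and their stamps, and hence determine $\sigma(A)$.

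If two profiles agree on the ballots ranking $A$ or $B$, then the same one of these two candidates precedes the other in step (4) for both profiles. This gives IIVB, and Proposition \ref{implications} gives the rest.
\end{proof}

ILVB needs a separate argument, because deleting a ballot might improve the stamp of a candidate on that ballot.

\begin{prop}\label{ilvb}
(ILVB) The pooled proxy method satisfies ILVB.
\end{prop}

\begin{proof}
By induction it suffices to delete one ballot $b$ which ranks only losers. This ballot belongs to a pool in every round with $2^j\ge\sqrt k$. Let $j$ be the first round in which $b$ belongs to a pool, and let $(U,G)$ be that pool. Its first proxy has stamp $\rho=(2^j,U)$.

The first choice $A$ of this proxy satisfies $\sigma(A)\le\rho$. All members of $U$ are ranked by $b$, so all of them lose. Since $A$ loses, every winner has a stamp no later than $\rho$. Since the proxy with stamp $\rho$ ranks no winner, every winner has a stamp strictly earlier than $\rho$.

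Now delete $b$, and consider the examinations in step (1) which precede the examination of $U$ in round $j$, including those of earlier rounds. None of them placed $b$ in a pool. Inductively each has the same result as before, since the deletion only lowers counts which were already too small. In either profile, the remaining examinations produce only stamps which are at least $\rho$. Thus the proxies with stamps earlier than $\rho$ are the same in both profiles. So are the candidates with stamps earlier than $\rho$, and their stamps. These candidates include the $k$ original winners, so the committee is unchanged.
\end{proof}

Different candidates use different drafts. To compare the drafts we use a standard monotonicity property of sequential picking.

\begin{lem}\label{draft}
Every candidate taken in the draft of a sublist of a finite list of ballots is also taken in the draft of the whole list.
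\end{lem}

\begin{proof}
Run the two drafts together. Let $X'$ and $X$ be the sets taken so far by the sublist and by the whole list. We check that $X'\subseteq X$ is preserved. Suppose the next ballot belongs to the sublist and takes $A$ there. Every candidate it ranks above $A$ is in $X'$, and hence in $X$. Therefore either $A$ is already in $X$, or the ballot also takes $A$ in the draft of the whole list.
\end{proof}

\begin{prop}\label{psc}
(PSC) The pooled proxy method satisfies PSC within $\delta_k$ seats.
\end{prop}

\begin{proof}
We may assume $k>25$, since otherwise $\delta_k\ge k$. Put
\[
\tau=\frac{k-2\sqrt k}{V}.
\]
Call a proxy \emph{early} if its time is less than $\tau$. Call a candidate early if the candidate is taken by an early proxy in that candidate's own draft. We show that all early candidates win, and that every solid coalition has enough of them.

Let $j_0$ be the least integer with $2^{j_0}\ge\sqrt k/V$, so that $2^{j_0}<2\sqrt k/V<\tau$. Early proxies come only from the rounds in
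\[
J=\{j: j\ge j_0 \text{ and } 2^j<\tau\}.
\]
For $j\in J$ let $\lambda_j=\min\{\tau,2^{j+1}\}-2^j$. Then
\begin{equation}\label{rounds}
\lambda_j\le 2^j,\qquad \frac{k-4\sqrt k}{V}\le\sum_{j\in J}\lambda_j\le\tau,\qquad |J|\le 1+\tfrac12\log k,
\end{equation}
where the middle estimate holds because the sum equals $\tau-2^{j_0}$.

A pool $(U,G)$ of round $j\in J$ has exactly $\lceil\lambda_j|G|\rceil$ early proxies. The pools of round $j$ have disjoint sets of ballots, each of size at least $\sqrt k/2^j$. Hence the number of pools in all rounds of $J$ is at most
\begin{equation}\label{pools}
\sum_{j\in J}\frac{2^jV}{\sqrt k}\le\frac{2\tau V}{\sqrt k}\le2\sqrt k.
\end{equation}
It follows that there are at most $\tau V+2\sqrt k=k$ early proxies. By Lemma \ref{draft}, every early candidate is taken in the draft of all early proxies, so there are at most $k$ early candidates. They precede all other candidates in step (4), and therefore they all win.

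Now suppose that $v$ ballots have top set $S$. Consider the moment in round $j$ at which $S$ is examined. Those of the $v$ ballots which are unavailable belong to pools whose sets properly contain $S$. The others either join a pool with set $S$ or number fewer than $\sqrt k/2^j$. Thus at least $v-\sqrt k/2^j$ of the $v$ ballots belong to pools $(U,G)$ of round $j$ with $U\supseteq S$.

Take such a pool with $j\in J$, and let $g_S$ of its ballots have top set $S$. Cutting these ballots off after $U$ preserves this top set. The pool has between $\lambda_j|G|$ and $k$ early proxies, so by Lemma \ref{rounding} at least $\lambda_jg_S-\log(k+1)$ of them have top set $S$. Let $e_S$ be the total number of early proxies with top set $S$. Summing over the pools and using \eqref{rounds} and \eqref{pools}, we obtain
\begin{align*}
e_S&\ge\sum_{j\in J}\lambda_j\left(v-\frac{\sqrt k}{2^j}\right)-2\sqrt k\log(k+1)\\
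&\ge\frac vV\,(k-4\sqrt k)-\sqrt k\left(1+\tfrac12\log k\right)-2\sqrt k\log(k+1)\\
&\ge\frac{kv}{V}-\delta_k.
\end{align*}

The draft of these $e_S$ proxies alone takes $\min\{|S|,e_S\}$ members of $S$, since each proxy takes a new member until $S$ is exhausted. Let $A$ be one of the members taken. All $e_S$ proxies rank $A$, so they form a sublist of the early proxies in the draft for $A$. By Lemma \ref{draft}, $A$ is early and hence wins.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By Propositions \ref{local}, \ref{ilvb}, and \ref{psc}, only the running time remains. In each round it suffices to examine the at most $mV$ sets which are top sets of some ballot. In the first round with $2^j\ge m$, every ballot is pooled at the set of all candidates it ranks, and every pool issues at least $m$ proxies. Each proxy in the draft for $A$ takes a new candidate until $A$ is taken. Hence every candidate who appears on a ballot has been taken by the end of this round, and all other candidates have stamp $\infty$. We therefore need only $O(\log(mV))$ rounds, each with $O(mV)$ proxies.
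\end{proof}

\section{Limits on Proportionality under Voter Bloc Criteria}\label{proportionality}

We now turn to arbitrary deterministic methods. The results of this section assume neither neutrality nor any bound on running time.

\subsection{Solid Coalitions}

The threshold $\sqrt k$ in step (1) balances two losses. A larger threshold leaves out more of a coalition's ballots, while a smaller one creates more pools and hence more rounding errors. The next theorem shows that every method satisfying IIVB must lose on the order of $\sqrt k$ seats.

\begin{thm}\label{lowerPSC}
(IIVB and PSC) For every $k$ there is $m_0=2^{O(\sqrt k)}$ with the following property. If $m\ge m_0$ and a method satisfies IIVB and PSC within $\delta$ seats, then
\[
\delta\ge\frac{\sqrt k-3}{12}.
\]
\end{thm}

The idea is to test many small coalitions separately and record which of their candidates win. We then combine coalitions which overlap only outside the recorded winners. IIVB preserves those winners, while the overlap creates new solid coalitions which also need seats.

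\begin{proof}
Suppose $0\le\delta<(\sqrt k-3)/12$. Put $t=\lfloor\sqrt k\rfloor-1$ and $d=2k-2t^2$. Then
\[
t\ge2,\qquad \delta<\frac{t-1}{12},\qquad d\ge 2t.
\]
Let $M=t+t^34^t$ and $m_0=tM+2k$. Choose pairwise disjoint sets of candidates $R_1,\dots,R_M,\mathcal D,\mathcal F$ with $|R_i|=t$ and $|\mathcal D|=|\mathcal F|=k$. Fix a ranking of $\mathcal D$ and a ranking of $\mathcal F$.

For each $I\subseteq\{1,\dots,M\}$ of size $2t$, let $R_I=\bigcup_{i\in I}R_i$ and fix a bloc $\mathcal B(I)$ of $2t$ ballots as follows. For each $i\in I$ there is one ballot which ranks the members of $R_i$ first, then the rest of $R_I$, and nobody else.

\smallskip
\emph{Testing one bloc.} Let $P_I$ consist of $\mathcal B(I)$, $d$ copies of the ranking of $\mathcal D$, and $3k-d-2t$ copies of the ranking of $\mathcal F$. There are $3k$ voters. At least $2t/3-\delta$ members of $R_I$ win, as do at least $(3k-d-2t)/3-\delta$ members of $\mathcal F$. Therefore
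\begin{equation}\label{Dsmall}
|W(P_I,k)\cap\mathcal D|\le d/3+2\delta.
\end{equation}
Choose a set $X_I$ of exactly $\lceil 2t/3-\delta\rceil$ winners from $R_I$. Since $|X_I|\le t$, we can choose $K_I\subset I$ of size $t$ such that $R_i\cap X_I=\emptyset$ for all $i\in K_I$.

\smallskip
\emph{Choosing blocs to combine.} Because
\[
\binom{M}{2t}\binom{2t}{t}=\binom Mt\binom{M-t}{t},
\]
some set $K$ equals $K_I$ for at least $4^{-t}\binom{M-t}{t}$ sets $I$. Call the corresponding sets $I\setminus K$ \emph{petals}. They make up at least a fraction $4^{-t}$ of the $t$-element subsets of $\{1,\dots,M\}\setminus K$.

There are $t$ pairwise disjoint petals. Otherwise a maximal disjoint family would cover fewer than $t^2$ indices, and every petal would contain one of them. Each index belongs to a fraction $t/(M-t)$ of the $t$-element subsets, so the petals would make up a fraction less than $t^3/(M-t)=4^{-t}$. Choose $I_1,\dots,I_t$ with $K_{I_a}=K$ and with pairwise disjoint petals.

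\smallskip
\emph{The combined election.} Let $P$ consist of $\mathcal B(I_1),\dots,\mathcal B(I_t)$ and $d$ copies of the ranking of $\mathcal D$. There are $2k$ voters, so at least $d/2-\delta$ members of $\mathcal D$ win. This exceeds the bound in \eqref{Dsmall}, because $d/6\ge t/3>3\delta$. Hence for each $a$ some $B\in\mathcal D$ wins in $P$ and loses in $P_{I_a}$.

Let $A\in X_{I_a}$. Then $A\in R_i$ for some $i\in I_a\setminus K$, so none of the other blocs ranks $A$. In both $P$ and $P_{I_a}$, the ballots ranking $A$ or $B$ are exactly $\mathcal B(I_a)$ and the $d$ ballots for $\mathcal D$. By IIVB, $A$ wins in $P$. Thus all members of the disjoint sets $X_{I_1},\dots,X_{I_t}$ win in $P$.

Finally, for each of the $t$ indices $i\in K$, the set $R_i$ is a top set of $t$ ballots in $P$, and so contains at least $t/2-\delta$ winners. These sets are disjoint from $\mathcal D$ and from every $X_{I_a}$. The number of winners in $P$ is therefore at least
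\[
t\left(\frac{2t}{3}-\delta\right)+t\left(\frac t2-\delta\right)+(k-t^2-\delta)=k+\frac{t^2}{6}-(2t+1)\delta.
\]
This is greater than $k$, since $(2t+1)(t-1)<2t^2$. We have a contradiction.
\end{proof}

\subsection{Cohesive Groups}

The criteria ILVB and IWVB$^*$ are compatible with PJR. Consider proportional approval voting on the sets of ranked candidates, with a fixed tie-breaking order on committees. A ballot which ranks $u$ members of a committee gives it $1+\frac12+\dots+\frac1u$ points, and the committee with the most points wins. This rule satisfies PJR \cite{ABCEFW,SF17}, and the arguments used in \cite{GJM} for the Chamberlin--Courant rule apply to it. Deleting ballots which rank only losers preserves the winning score and raises no other score. Deleting ballots whose candidates all lie in each of two committees lowers their scores equally.

With IWVB, even asymptotic PJR is impossible.

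\begin{thm}\label{lowerPJR}
(IWVB and justified representation) Let $k\ge64$, and let $m$ be sufficiently large in terms of $k$. Suppose a method satisfies IWVB.
\begin{enumerate}
\item[(a)] If it satisfies PJR within $\delta$ seats, then $\delta\ge(k-13)/39$. The same bound holds if it satisfies both JR and PSC within $\delta$ seats.
\item[(b)] If it satisfies JR within $\delta$ seats, then $\delta\ge(\sqrt k-2)/6$.
\end{enumerate}
\end{thm}

We use Ramsey's theorem \cite{R30} in the following form. For all positive integers $n\le N$ and $c$, if the $n$-element subsets of a sufficiently large finite set are colored with $c$ colors, then there is an $N$-element set all of whose $n$-element subsets have the same color.

\begin{lem}\label{shift}
Let $L$ be a positive integer with $6L<k$, and let $m$ be sufficiently large in terms of $k$. For every method satisfying IWVB there are a profile $Q$ of $k+7L+2$ ballots and a set $T$ of $6L$ candidates with the following property. Suppose that $P$ is obtained from $Q$ by adding ballots which rank only members of $T$, and that $T\subseteq W(P,k)$. Then some $L$ ballots of $Q$ rank a common candidate and rank no member of $W(P,k)$.
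\end{lem}

\begin{proof}
Order the candidates. For an increasing sequence $x=(x_1,\dots,x_s)$ of $s\ge L$ candidates, let $Q(x)$ be the profile with the $s-L+1$ ballots
\[
x_a>x_{a+1}>\dots>x_{a+L-1},\qquad 1\le a\le s-L+1.
\]
Put $n=k+6L+1$ and $N=n+2L$. Color each increasing sequence $x$ of length $n$ by the set of positions of its winners,
\[
Z(x)=\{p: x_p\in W(Q(x),k)\}.
\]
By Ramsey's theorem there is an increasing sequence $y=(y_1,\dots,y_N)$ all of whose subsequences of length $n$ have the same color $Z$. Clearly $|Z|\le k$. Let $Q=Q(y)$, which has $k+7L+2$ ballots, and let $T$ consist of the first $3L$ and the last $3L$ entries of $y$.

Let $P$ be as in the statement, and suppose the conclusion fails. Fix $p$ with $3L<p\le N-5L$. The $L$ ballots of $Q$ which start at $y_p,\dots,y_{p+L-1}$ all rank $y_{p+L-1}$, so one of them ranks a winner. Hence $y_{p+i}\in W(P,k)$ for some $i$ with $0\le i\le2L-2$. Since $3L<p+i\le N-3L$, this winner is not in $T$.

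Delete from $P$ all of the added ballots, the first $i$ ballots of $Q$, and the last $2L-i$ ballots of $Q$. The deleted ballots rank only members of $T$, and $|T|<k$. By IWVB, $y_{p+i}$ still wins. The remaining profile is $Q(y_{i+1},\dots,y_{i+n})$, and $y_{p+i}$ is the $p$th entry of this subsequence. Therefore $p\in Z$.

There are $N-8L=k+1$ choices of $p$, which contradicts $|Z|\le k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerPJR}]
For (a), let $L=\lfloor(k-1)/13\rfloor$ and suppose $\delta<L/3$. Take $Q$ and $T$ from Lemma \ref{shift}, and add $2k-7L-2$ ballots which rank exactly the members of $T$. There are now $3k$ voters, and at least $19L$ of them cast the added ballots. Since $19L/3-\delta>6L$, either PJR or PSC within $\delta$ seats forces all of $T$ to win. The lemma then gives $L$ ballots which rank a common candidate and no winner. Their share is $L/3>\delta$ seats, so JR within $\delta$ seats fails, and with it PJR within $\delta$ seats. Hence $\delta\ge L/3\ge(k-13)/39$.

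For (b), let $L=\lfloor\sqrt k/2\rfloor$ and again suppose $\delta<L/3$. Take $Q$ and $T$ from the lemma, and for each member of $T$ add $L$ ballots which rank only that candidate. Since $k\ge64$, the number of voters is
\[
k+7L+2+6L^2\le3k.
\]
By JR within $\delta$ seats, among any $L$ ballots with a common candidate there is one which ranks a winner. Applied to the added ballots, this shows that all of $T$ wins. Applied to the ballots of $Q$, it then contradicts the lemma. Hence $\delta\ge L/3\ge(\sqrt k-2)/6$.
\end{proof}

The arguments for PJR and JR never use the order within a ballot, so those bounds also hold for approval ballots. The value of $m$ supplied by Ramsey's theorem is very large, but it serves only to find the sequence $y$. In each election constructed in the proof, fewer than $2k$ candidates appear on a ballot and there are at most $3k$ voters.

\section{Conclusion}\label{conclusion}

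The three voter bloc criteria of \cite{GJM} can be met together at a cost to any solid coalition which is a vanishing fraction of a large committee. Indeed, each candidate can be evaluated from the ballots which rank that candidate alone. Under IIVB, the least error which can be guaranteed for all numbers of candidates is $\sqrt k$ up to a factor of $O(\log k)$. For PJR, IWVB already costs a constant fraction of the committee.

Several questions are not settled here. Theorem \ref{lowerPSC} uses IIVB, so a method satisfying only ILVB and IWVB might approximate PSC more closely than ours. We do not know whether the logarithm in Theorem \ref{upper} is needed, or how the lower bounds change when $m$ is comparable to $k$. Finally, $\delta_k$ is smaller than $k$ only once $k$ is close to 900. The pooled proxy method is therefore not a proposal for wards like those in Scotland, where finding the best method under these criteria is a separate problem.

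\begin{thebibliography}{99}

\bibitem{AMO} R. Ahuja, T. Magnanti, \& J. Orlin. (1993). \emph{Network Flows: Theory, Algorithms, and Applications}. Prentice Hall.

\bibitem{ABCEFW} H. Aziz, M. Brill, V. Conitzer, E. Elkind, R. Freeman, \& T. Walsh. (2017). Justified representation in approval-based committee voting. \emph{Social Choice and Welfare} \textbf{48}: 461--485.

\bibitem{ALPPR} H. Aziz, P. Lederer, D. Peters, J. Peters, \& A. Ritossa. (2025). Committee monotonicity and proportional representation for ranked preferences. \url{arXiv:2406.19689}.

\bibitem{AL20} H. Aziz \& B. Lee. (2020). The expanding approvals rule: improving proportional representation and monotonicity. \emph{Social Choice and Welfare} \textbf{54}: 1--45.

\bibitem{BP23} M. Brill \& J. Peters. (2023). Robust and verifiable proportionality axioms for multiwinner voting. \url{arXiv:2302.01989}.

\bibitem{D84} M. Dummett. (1984). \emph{Voting Procedures}. Oxford University Press.

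\bibitem{ER60} P. Erd\H{o}s \& R. Rado. (1960). Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society} \textbf{35}: 85--90.

\bibitem{GJM} A. Graham-Squire, M. I. Jones, \& D. McCune. (2024). New fairness criteria for truncated ballots in multi-winner ranked-choice elections. \url{arXiv:2408.03926}.

\bibitem{HLMNS} D. Halpern, X. Liu, E. Micha, Y. P. Ng, \& W. Suksompong. (2026). Proportionality in ranking compression. \url{arXiv:2610.23193}.

\bibitem{J16} S. Janson. (2016). Phragm\'en's and Thiele's election methods. \url{arXiv:1611.08826}.

\bibitem{NS95} M. Naor \& L. Stockmeyer. (1995). What can be computed locally? \emph{SIAM Journal on Computing} \textbf{24} (6): 1259--1277.

\bibitem{P23} T. Pereira. (2023). COWPEA (Candidates Optimally Weighted in Proportional Election using Approval voting). \url{arXiv:2305.08857}.

\bibitem{R30} F. P. Ramsey. (1930). On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} \textbf{30}: 264--286.

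\bibitem{SF17} L. S\'anchez-Fern\'andez, E. Elkind, M. Lackner, N. Fern\'andez, J. Fisteus, P. Basanta Val, \& P. Skowron. (2017). Proportional justified representation. \emph{Proceedings of the AAAI Conference on Artificial Intelligence} \textbf{31} (1).

\bibitem{YZ21} Y. Yoshida \& S. Zhou. (2021). Sensitivity analysis of the maximum matching problem. \emph{Proceedings of the 12th Innovations in Theoretical Computer Science Conference}.

\end{thebibliography}

\end{document}
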